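# Data Shapley Interactions for KNN Models Need $\Omega(tn^2)$ Time in Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley interactions measure how much training points reinforce or duplicate one another. For a KNN model with $n$ training points and $t$ test points, the STI-KNN algorithm computes all pair interactions in $O(tn^2)$ time. We prove that this bound is optimal for algorithms with $O(n)$ words of working memory whenever $\sqrt n\le t\le n$. The lower bound is unconditional. It holds for two classes, for every $k\le n/2$, for outputs rounded to $O(\log n)$ bits, and even if the neighbors come sorted. More generally, with $W\le (tn)^{1-\delta}$ words, the optimal number of input accesses is $\Theta(\min\{tn^3/W,\ t^3n^3/W^2\})$. Up to logarithmic factors, we also determine the tradeoff for quantum algorithms and for interactions of every fixed order.

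## 1 Introduction

Data valuation divides the test score of a model among its training points. Interaction indices also assign values to pairs and larger groups. They are expensive in time, and in memory too: a training set of a million points has about $5\cdot10^{11}$ pairs. At that scale one would like to produce the entries one after another, filtering them or writing them out, while keeping only a few numbers per training point.

**KNN-Shapley and STI-KNN.** Jia et al. [10] compute the Shapley values of a KNN model with one sort per test point. Belaid, ElMekki, Rabus and Hüllermeier [5] extend this to the pair Shapley–Taylor interaction index (STI) [13]. Their algorithm, STI-KNN, takes $O(tn^2)$ time and holds the whole interaction matrix in memory. They give no lower bound.

Later work treats weighted KNN models [12, 15], the number of game evaluations needed for exact interactions [14], and the working space of TreeSHAP [16]. We know of no earlier time–memory lower bound for KNN data valuation.

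**Time vs. memory.** Borodin and Cook [6] introduced the standard method for proving time–memory tradeoffs. Abrahamson [2] applied it to linear algebra, using matrices that keep a large rank when columns are deleted. Beame, Kornerup and Whitmeyer [4] extended his bounds to quantum algorithms. We work in this framework. The known bound for matrix multiplication is too weak for our purpose, since an $n\times t\times n$ product needs only $O(tn^{3/2})$ input accesses in linear memory.

**Contribution.** We show that in linear memory the pair interaction matrix takes $\Theta(tn^2)$ time for $\sqrt n\le t\le n$, with no logarithmic gap. No technique, including fast matrix multiplication, can beat the bound of [5] in this range without more memory.

This is one point on a tradeoff curve, which we determine and which changes slope at $W=t^2$. The main new ingredient is a family of KNN instances on which every large set of interactions retains many degrees of freedom after a constant fraction of the input has been read.

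## 2 Setting and Notation

### 2.1 Valuation function and interaction index

The training set is $N=[n]$, and the test points are indexed by $p\in[t]$. Logarithms are binary.

- $\rho_p(i)$ is the rank of training point $i$ by distance from test point $p$, with ties broken by index.
- $z_{p,r}$ is 1 if the point of rank $r$ has the label of $p$, and 0 otherwise. We put $z_{p,n+1}=0$.
- $u_p(S)$ is $1/k$ times the number of points with the label of $p$ among the $\min(k,|S|)$ points of $S$ nearest to $p$.

The valuation function of [5, 10] is $v=\frac1t\sum_p u_p$. For a game $f$, let $\partial_Uf(S)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}f(S\cup U')$. Fix an order $q\ge1$. The order-$q$ STI of a set $U$ of size $q$ is

$$\phi_U(f)=\frac qn\sum_{S\subseteq N\setminus U}\binom{n-1}{|S|}^{-1}\partial_Uf(S).$$

We write $\phi_U=\phi_U(v)$. Order 1 gives the Shapley value, and order 2 gives the matrix of [5].

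### 2.2 Closed form

Let $\mu_j=\sum_{i=0}^j(-1)^{j-i}\binom ji\min(k,i)$. Put $a_r=0$ for $r<q$, and

$$a_r=\binom rq^{-1}\Big(\min(k,r)-\sum_{j<q}\binom rj\mu_j\Big)\qquad(r\ge q).\tag{1}$$

**Lemma 1 (Closed form).** Let $R_p(U)=\max_{i\in U}\rho_p(i)$. Then

$$\phi_U=\frac1{kt}\sum_{p}g_p(R_p(U)),\qquad g_p(R)=\sum_{r=R}^na_r(z_{p,r}-z_{p,r+1}).\tag{2}$$

For $q=1$ and $q=2$, this restates the recursions of [10] and [5]. The proof is in Appendix A.1.

**Example of a switch.** Take $q=2$, $k=t=1$ and $n=5$, so that $a_r=-2/r$ for $r\ge 2$. If $z=(0,0,1,0,0)$, the two nearest points have interaction $1/3$. Exchanging the third and fourth neighbors changes it to $1/6$. Pairs containing the fifth neighbor are unaffected. So an interaction depends on the order of points that lie beyond both of its members.

### 2.3 Model of computation

The input is read-only and the output is write-only. A word has $O(\log n)$ bits, and coordinates and squared distances are integers that fit in a word. A *query* returns one of the following:

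- a label or a coordinate;
- the squared distance between a test point and a training point;
- a rank $\rho_p(i)$, or the identity of the $r$-th neighbor of $p$.

A query takes one time step. In particular, as in [5], the running time does not charge for the feature dimension.

A value is *accurate* for $U$ if it is within $\varepsilon=n^{-2q-8}$ of $\phi_U$. On every input, with probability at least $2/3$, an algorithm must print a pair $(U,\text{value})$ for each $q$-set $U$, and print only accurate values. The order of printing may depend on the input.

Our lower bounds count only queries, in the worst case, and allow arbitrary computation between them. A quantum algorithm may query in superposition. Between queries it may apply any input-independent operation, including measurements whose outcomes it prints. Its memory is measured in words of qubits.

## 3 Method: The Time–Memory Tradeoff

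Put $\lambda=1$ for $q\le2$ and $\lambda=\log n$ for $q\ge3$. Define

$$F_\lambda(W)=tn\left(1+\min\left\{\frac{n^q}{W},\ \Big(\frac{tn}{\lambda W}\Big)^q\right\}\right),$$

and let $F_1$ be the same expression with $\lambda$ replaced by 1.

**Theorem 1.** Fix $q\ge1$ and $\delta>0$. There is a constant $C$ such that the following hold for all large $n$, all $C\log n\le t\le n$, all $1\le k\le n/2$ and all $W\ge1$.

**(a)** A deterministic algorithm with $O(W)$ words computes all order-$q$ interactions with $O(F_1(W))$ queries, in $O(F_1(W)+tn^q)$ time. If $W\ge n$, it needs only label and distance queries.

**(b)** If $W\le(tn)^{1-\delta}$, every randomized algorithm with $O(W)$ words makes $\Omega(F_\lambda(W))$ queries.

**(c)** Every randomized or quantum algorithm with $O(W)$ words makes $\Omega(F_\lambda(W\log n))$ queries.

The lower bounds hold for two classes in Euclidean dimension at most $2t$.

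We prove (a) next. The proofs of (b) and (c) are in Appendix A.

### 3.1 Algorithm

**Algorithm 1 (Blocked STI-KNN).**

1. Set $b=\min\{n,\max(\lfloor W^{1/q}\rfloor,\lfloor W/t\rfloor)\}$. Split $N$ into $\lceil n/b\rceil$ intervals of length at most $b$.
2. For each $q$-tuple $(I_1,\dots,I_q)$ of intervals, let $\mathcal U$ consist of the sets $\{i_1<\dots<i_q\}$ with $i_\ell\in I_\ell$, and run Steps 3 and 4.
3. For each test point $p$:
   - Scan its neighbors from rank $n$ down to rank 1, updating $g_p$ by (2).
   - Record $\rho_p(i)$ and $g_p(\rho_p(i))$ for $i\in I_1\cup\dots\cup I_q$.
   - If $b^q\le W$, add $g_p(R_p(U))$ to a counter for each $U\in\mathcal U$ and discard the records. Otherwise keep them.
4. Print $\phi_U$ for each $U\in\mathcal U$, using the counters or the kept records.

*Proof of Theorem 1(a).* Each $q$-set is handled exactly once, and Lemma 1 gives its value. Rounding each $a_r$ to within $\varepsilon/(2n)$ and the final quotient to within $\varepsilon/2$ keeps the output accurate with $O(1)$ words per number.

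Either $b^q\le W$ or $tb\le W$, so the memory is $O(W)$. There are $\lceil n/b\rceil^q=O(F_1(W)/(tn))$ rounds. Each uses $O(tn)$ queries and $O(tn+tb^q)$ time.

If $W\ge n$, a neighbor list can be built when needed from $n$ distance queries and a radix sort, in $O(n)$ time. ∎

### 3.2 Analysis of the tradeoff

**Corollary 1 (Optimality in linear memory).** Let $\sqrt n\le t\le n$ and $k\le n/2$. With $O(n)$ words, the deterministic and randomized time complexities of the pair interaction matrix are both $\Theta(tn^2)$.

*Proof.* Apply (a) and (b) with $q=2$, $W=n$ and $\delta=1/3$. Then $W\le(tn)^{2/3}$, and $F_1(n)=tn(1+\min\{n,t^2\})=\Theta(tn^2)$. ∎

**Three regimes.** For pairs, Theorem 1 gives the following query complexities.

| Working memory | Queries | What Algorithm 1 stores |
|---|---|---|
| $W\le t^2$ | $tn^3/W$ | a block of the output |
| $t^2\le W\le tn$ | $t^3n^3/W^2$ | all $t$ records of $O(W/t)$ points |
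| $W\ge tn$ | $tn$ | all records, or the whole output |

The bounds are tight up to constants for $W\le(tn)^{1-\delta}$ and for $W\ge tn$. In the remaining range, and for quantum algorithms, they are tight within a factor $O(\log^2n)$.

**Effect of $t$.** A fixed train/test ratio gives $t=\Theta(n)$, where STI-KNN is cubic. For fixed $0<\alpha<1$, part (b) shows that running time $O(n^{3-\alpha})$ then requires $\Omega(n^{1+\alpha})$ words. A polynomial saving in time costs the same factor in memory.

**Idea of the lower bound.** We hide $\Theta(tn)$ independent bits in switches like the one in Section 2.2. The pair interactions become affine functions of these bits. For suitable rankings, any $h$ of these functions have rank $\Omega(\min\{h,t\sqrt h\})$, even after a small constant fraction of the bits is fixed. An algorithm must therefore reread a constant fraction of the input for every $O(W+W^2/t^2)$ entries it prints.

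## 4 Discussion: Scope of the Lower Bound

*Comparison with matrix products.* Any matrix with entries $\sum_pf(X_{ip},Y_{pj})$ can be computed in blocks with $O(tn^2/\sqrt W)$ queries, for $W\le n^2$. Formula (2) looks like such a product. The difference is that each value $g_p(\rho_p(i))$ depends on a whole suffix of a neighbor list. Corollary 1 shows that this costs a further factor $\sqrt n$ in linear memory.

*Other indices and utilities.* For $k=1$, the function $v$ is the accuracy of the nearest-neighbor classifier, so that utility is covered too. Theorem 1 also holds for the pair Shapley interaction index [8]. For that index, the decomposition in Appendix A.1 gives (2) with $a_r=-\mathbf 1[r>k]/(r-1)$ for $r\ge2$. For $r>k+1$ its second difference is $-2/(r(r-1)(r-2))$. This satisfies (3) below, which is the only property of $a_r$ that the lower bound uses.

*Dimension.* Corollary 1 already applies with $t=\lceil\sqrt n\rceil$ test points in dimension $2t$. In any dimension $d\ge2C\log n$, the lower bounds hold with $t$ replaced by $\min\{t,d/2\}$. It suffices to use that many test points in the construction and leave the others inactive.

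## 5 Conclusions and Future Work

The running time of STI-KNN can be attained in linear memory, and for $\sqrt n\le t\le n$ it cannot be improved there. Theorem 1 also gives a lower bound on the memory of any faster algorithm.

The theorem does not determine the running time when memory is so large that arithmetic dominates input access. It also does not cover coarse approximations or constant dimension. We have not optimized the exponent in $\varepsilon$, and the accuracy at which the tradeoff begins remains open.

## Appendix A. Lemmas and Proof of Theorem 1

Section A.1 proves the closed form. Section A.2 builds instances on which the interactions are affine, and A.3 chooses their rankings. Section A.4 bounds the rank and conditioning of the affine map. Section A.5 deduces that short computations print few accurate values, and A.6 cuts an algorithm into short computations.

### A.1 Proof of the closed form

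Fix $p$. Let $N_r$ be the set of its $r$ nearest training points, and put $f_r(S)=\min(k,|S\cap N_r|)$. The difference $f_r(S)-f_{r-1}(S)$ indicates whether the point of rank $r$ is among the $k$ nearest members of $S$. Summation by parts gives

$$k\,u_p=\sum_{r=1}^n(z_{p,r}-z_{p,r+1})f_r .$$

If $U\not\subseteq N_r$, then $\partial_Uf_r=0$. If $U\subseteq N_r$, then $\partial_Uf_r(\emptyset)=\mu_{|U|}$. By symmetry, all $q$-subsets of $N_r$ have the same index in the game $f_r$. The efficiency property of STI [13] states that

$$\sum_{|U|=q}\phi_U(f)=f(N)-\sum_{|U|<q}\partial_Uf(\emptyset).$$

Hence $\phi_U(f_r)=a_r\mathbf 1[R_p(U)\le r]$, and (2) follows by linearity. ∎

### A.2 The hard instances

**Parameters.** Put

$$m=\Big\lfloor\frac n{18q}\Big\rfloor,\qquad\tau=\Big\lfloor\frac tq\Big\rfloor,\qquad\eta=2^{-q-9},\qquad K=\lfloor\eta^2\tau m\rfloor=\Theta(tn).$$

Let $\Delta=\lfloor\tau/4\rfloor$ if $q\le2$, and $\Delta=\lfloor\eta\tau/(q\log n)\rfloor$ otherwise. For large $C$ we have $\Delta\ge1$ and $\Delta=\Theta(t/\lambda)$.

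**A zone of ranks.** Let $\gamma_r=a_{r+1}-2a_r+a_{r-1}$. For $r\ge\max(k,q)$, formula (1) reads $a_r=P(r)/\binom rq$. Here $P$ is an integer-valued polynomial of degree less than $q$, with $P(0)=k$. This rational function is nonzero and tends to zero, so its second difference is not identically zero.

For $r>\max(k,q)$, we can therefore write $\gamma_r$ with denominator $(r+1)r\cdots(r-q)$ and a nonzero integer-valued polynomial of degree at most $q+1$ as numerator. That numerator has at most $q+1$ roots. So among the $q+2$ candidates $r_0=\lceil n/2\rceil+3mi$, $0\le i\le q+1$, there is one with

$$|\gamma_{r_0+3c-1}|\ge n^{-q-2}\qquad\text{for all }c\in[m].\tag{3}$$

Call the ranks $r_0+1,\dots,r_0+3m$ the *zone*. Since $(4q+5)m\le\lfloor n/2\rfloor$, at least $(q-1)m$ ranks lie on each side of it.

**Training points.** There are $q$ disjoint *parts* $V_1,\dots,V_q$, each consisting of $m$ points with label 0. There are $m$ *marker pairs*, each with one point of label 1 and one of label 0. The remaining points are fillers with label 0. A set with exactly one point from each part, and no other points, is *crossing*. There are $m^q$ crossing sets.

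**Test points.** All test points have label 1. Take $q$ disjoint groups $T_1,\dots,T_q$ of $\tau$ *active* test points each. Every $p\in T_\ell$ has a bijection $\pi_p:V_\ell\to[m]$ and a set $H_p\subseteq\bigcup_{\ell'\ne\ell}V_{\ell'}$, both chosen in A.3. It also has bits $\xi_{p,1},\dots,\xi_{p,m}$, called *switches*. Its ranking is as follows.

- A point $j\in V_\ell$ has rank $r_0+3\pi_p(j)-2$.
- Marker pair $c$ occupies ranks $r_0+3c-1$ and $r_0+3c$. Its point of label 1 comes first exactly when $\xi_{p,c}=0$.
- The points of $H_p$ precede the zone. The remaining points of the other parts follow it.
- Fillers take the unused ranks.

Only the ranks of markers depend on $\xi$. Let $M$ be the 0/1 matrix with a row for each crossing set and a column for each switch, where

$$M[U,(p,c)]=\mathbf 1[U\setminus\{j\}\subseteq H_p]\cdot\mathbf 1[\pi_p(j)\le c]\qquad\text{for }p\in T_\ell,\ U\cap V_\ell=\{j\}.$$

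Obtain $A$ from $M$ by multiplying column $(p,c)$ by $\gamma_{r_0+3c-1}/(kt)$. By (3), each multiplier has absolute value at least $n^{-q-4}$.

**Lemma 2 (Affine instances).** These rankings can be realized in Euclidean dimension $2q\tau$ so that the answer to each query depends on at most one switch. For every crossing set $U$,

$$\phi_U(\xi)=\phi_U(0)+(A\xi)_U .$$

*Proof.* Use two coordinates $(p,1)$ and $(p,2)$ for each active $p$. Training point $x_i$ has coordinate $(p,1)$ equal to $-\rho_p(i)$. Its coordinate $(p,2)$ is $\rho_p(i')$ if $i$ is a marker with partner $i'$, and 0 otherwise. Flipping a switch exchanges two coordinates of each of its markers. So $\|x_i\|^2$ is independent of $\xi$, and it lies in $(0,2n^3]$.

Place active test point $p$ at $n^3e_{(p,1)}$. Its squared distance to $x_i$ is

$$n^6+2n^3\rho_p(i)+\|x_i\|^2,$$

which is strictly increasing in $\rho_p(i)$. Place the inactive test points at the origin, where distances and rankings are independent of $\xi$. Every permitted query now depends on at most one switch.

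For the formula, write

$$g_p(R)=a_Rz_{p,R}+\sum_{r>R}(a_r-a_{r-1})z_{p,r}.$$

Turning on $\xi_{p,c}$ moves a label 1 from rank $r=r_0+3c-1$ to rank $r+1$. This adds $\gamma_r$ to $g_p(R)$ if $R<r$, and changes nothing if $R>r+1$. For a crossing set $U$, the rank $R_p(U)$ is independent of $\xi$ and is never a marker rank. It is less than $r$ exactly when $M[U,(p,c)]=1$. Now apply (2). ∎

### A.3 Choice of the rankings

For a fixed $\ell$, a *cotuple* is a set consisting of one point from each part other than $V_\ell$.

**Lemma 3 (Spread rankings).** If $C$ is large enough, then for each $\ell$ the pairs $(\pi_p,H_p)$, $p\in T_\ell$, can be chosen with both of the following properties.

**(P1)** Let $\emptyset\ne J\subseteq V_\ell$ and $w=\lceil\eta m/|J|\rceil$. There are sets $J_p\subseteq J$ with $\sum_p|J_p|\ge(1-8\eta)\tau|J|$ such that, for each $p$, the windows $[\pi_p(j),\pi_p(j)+w-1]$, $j\in J_p$, are disjoint and lie in $[m]$.

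**(P2)** Let $\mathcal G$ be a family of at most $\Delta$ cotuples, and let $P\subseteq T_\ell$ satisfy $|P|\ge(1-18\eta)\tau$. Then the matrix $(\mathbf 1[G\subseteq H_p])_{G\in\mathcal G,\,p\in P}$ has real rank at least $|\mathcal G|/2$.

*Proof.* Choose all bijections and subsets independently and uniformly. We show that each property fails with probability less than $1/2$.

*(P1).* If $w=1$, take $J_p=J$. Otherwise $|J|<\eta m$. For each $p$, reveal the positions of the points of $J$ one at a time. Discard a point if it lands within distance $w-1$ of an earlier one, or in the last $w-1$ positions. Let $J_p$ be the points that remain.

At each step, at least $m/2$ positions are free, and at most $2|J|(w-1)<2\eta m$ of them cause a discard. The total number of discards is thus stochastically dominated by $\mathrm{Bin}(\tau|J|,4\eta)$. By the Chernoff bound, it exceeds $8\eta\tau|J|$ with probability at most $e^{-\eta\tau|J|}$. A union bound over $J$ gives $\sum_{i\ge1}(me^{-\eta\tau})^i<1/2$.

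*(P2).* It suffices to bound the rank over $\mathbb F_2$. We distinguish three cases.

1. **$q=1$.** The only cotuple is empty, and its row is all ones.

2. **$q=2$.** For $|\mathcal G|=i$, the matrix is a uniform $i\times|P|$ binary matrix. Given the preceding rows, a row lies in their span with probability at most $2^{i-|P|}\le2^{-\tau/2}$. Rank below $i/2$ requires more than $i/2$ such rows, so it has probability at most $2^i2^{-\tau i/4}$. There are at most $m^i$ families. There are at most $2^{\tau/8}$ sets $P$, because the binary entropy of $18\eta$ is below $1/8$. The failure probability is at most $\sum_{i\ge1}(2m2^{-\tau/8})^i<1/2$.

3. **$q\ge3$.** For a nonempty family $\mathcal G$, the parity of $\#\{G\in\mathcal G:G\subseteq H_p\}$ is a nonzero multilinear polynomial of degree $q-1$ over $\mathbb F_2$ in the membership bits of $H_p$. Such a polynomial equals 1 with probability at least $2^{1-q}$. By the Chernoff bound, it equals 1 for more than $2^{-q}\tau\ge18\eta\tau$ values of $p$, except with probability $\exp(-2^{-q-2}\tau)$. There are at most $n^{q\Delta}\le2^{\eta\tau}$ nonempty families of size at most $\Delta$, so with probability above $1/2$ this holds for all of them. Then no nonempty set of at most $\Delta$ rows sums to zero on $P$, and the matrix has full row rank. ∎

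Fix such a choice from now on.

### A.4 Rank and conditioning

For an integer $s\ge1$, put

$$h(s)=\big\lceil 8qs+(8s/\Delta)^q\big\rceil .$$

**Lemma 4 (Rank after deletions).** Let $E$ be a family of $h(s)$ crossing sets, and let $D$ be a set of at most $K$ switches. The submatrix of $M$ with rows in $E$ and columns outside $D$ has rank at least $2s$.

*Proof.* **Step 1: choose a part.** The degree of a point $j$ is the number of members of $E$ containing it. Let $d_j$ be the minimum of this degree and $\Delta$. We claim that some part satisfies

$$\sum_{j\in V_\ell}d_j\ge8s.\tag{4}$$

Suppose not. Then each part has fewer than $8s/\Delta$ points of degree at least $\Delta$. Also, fewer than $8s$ members of $E$ meet a given part in a point of smaller degree. Hence $|E|<(8s/\Delta)^q+8qs$, a contradiction. Fix a part satisfying (4), and order its points by nonincreasing $d_j$.

**Step 2: separate its points.** For $p\in T_\ell$, let $\nu_p(j)$ be the least $c\ge\pi_p(j)$ with $(p,c)\notin D$, if there is one. Let $P_j$ be the set of $p$ for which $\nu_p(j)$ exists and is not equal to $\nu_p(j')$ for any $j'$ earlier than $j$. Call $j$ *good* if $|P_j|\ge(1-18\eta)\tau$.

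Let $J$ be a nonempty prefix of the order. Then $\sum_{j\in J}|P_j|$ counts the distinct switches $(p,\nu_p(j))$ with $j\in J$. Apply (P1) to $J$. At most $|D|/w\le\eta\tau|J|$ of the windows consist entirely of switches in $D$. Every other window contains its own $\nu_p(j)$, and windows belonging to the same $p$ are disjoint. Therefore

$$\sum_{j\in J}|P_j|\ge(1-9\eta)\tau|J|.$$

It follows that at least half of every prefix is good. Each level set $\{j:d_j\ge i\}$ is a prefix, so summing over $i\ge 1$ and using (4) gives

$$\sum_{j\text{ good}}d_j\ge4s.$$

**Step 3: find a triangular matrix.** For each good $j$, select $d_j$ rows of $E$ containing $j$. For each $p\in P_j$, put $c=\nu_p(j)$, and let $c'<c$ be the largest index with $(p,c')\notin D$. Let $Y_{j,p}$ be column $(p,c)$ of $M$ minus column $(p,c')$. If $c'$ does not exist, subtract nothing.

The vector $Y_{j,p}$ lies in the span of the columns outside $D$. Its entry in a row $U$ with $U\cap V_\ell=\{j'\}$ is

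$$\mathbf 1[U\setminus\{j'\}\subseteq H_p]\cdot\mathbf 1[\nu_p(j')=\nu_p(j)].$$

By the definition of $P_j$, this vanishes when $j'$ is earlier than $j$. The selected rows and the vectors $Y_{j,p}$ thus form a block triangular matrix. By (P2), the diagonal block of $j$ has rank at least $d_j/2$. The total rank is at least $\sum_{j\text{ good}}d_j/2\ge2s$. ∎

Rank alone does not control rounded outputs. We therefore pass to well-conditioned submatrices, by the standard device of taking a minor of maximal volume.

**Lemma 5 (Well-conditioned blocks).** Put $\sigma=n^{-q-8}$ and $L=\lceil K/(2s)\rceil$. Let $E$ be a family of $h(s)$ crossing sets, and let $|D|\le K/2$. There are disjoint sets $B_1,\dots,B_L$ of $s$ switches each, all outside $D$, such that

$$\|A[E,B_i]\,y\|_2\ge\sigma\|y\|_2\qquad\text{for all }y\in\mathbb R^s\text{ and all }i.$$

*Proof.* We choose the blocks one at a time. The set $D$ and the earlier blocks contain at most $K/2+(L-1)s\le K$ switches. By Lemma 4, the remaining columns of $M$, restricted to the rows $E$, have rank at least $2s$. In particular $2s\le n^2$.

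Let $\psi_j$ be the largest absolute value of a $j\times j$ minor of this 0/1 matrix. Then $\psi_j\ge1$ for $j\le2s$, and $\psi_s\le s^s$. The product of the $s$ ratios $\psi_j/\psi_{j-1}$, $s<j\le2s$, is at least $s^{-s}$. So one of these ratios is at least $1/s$.

For that $j$, take a submatrix attaining $\psi_j$. By Cramer's rule, the entries of its inverse have absolute value at most $s$. Its least singular value is thus at least $1/(js)\ge n^{-4}$.

Keep any $s$ of its columns and restore all rows of $E$. Neither operation decreases the least singular value. Passing from $M$ to $A$ loses a further factor of at most $n^{q+4}$. ∎

### A.5 Short computations

Put $Q_0=\lfloor K/20\rfloor$. A computation *wins* if it prints values for at least $h(s)$ distinct crossing sets, and all the values it prints are accurate.

The classical part of the next lemma is a small-ball estimate in the style of Halász [9], using disjoint blocks as in Ferber, Jain and Zhao [7]. It is what removes the logarithmic gap from Corollary 1. The quantum part adapts the bucketing idea of [4].

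**Lemma 6 (Few accurate values).** Let $\xi$ be uniform. A computation that starts in a fixed state and makes at most $Q_0$ queries wins with probability at most

1. $(2L)^{-s/10}$ if it is randomized;
2. $L\,2^{-s/2}$ if it is quantum.

*Proof.* We may assume $h(s)\le m^q$. Fix a printed output covering at least $h(s)$ crossing sets, and let $E$ be the first $h(s)$ of them. We have $\varepsilon\sqrt{h(s)}\le\sigma/3$. By Lemma 2, there is a vector $y$ such that this output can be accurate only on

$$X=\{\xi:\ \|A[E,\cdot]\,\xi-y\|_2\le\sigma/3\}.$$

For any block $B_i$ from Lemma 5, the triangle inequality gives:

$$\text{two members of }X\text{ that agree outside }B_i\text{ are equal.}\tag{5}$$

**Randomized case.** Fix the random coins. By Lemma 2, the computation is simulated by a decision tree of depth at most $Q_0$ on the switches. Condition on a leaf. This fixes the output and a set $D$ of at most $Q_0$ switches, and leaves the other switches uniform. Take blocks $B_1,\dots,B_L$ outside $D$. By (5), $\Pr[\xi\in X]\le2^{-s}$.

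For a second estimate, put $\zeta=(A[E,\cdot]\xi-y)/\sigma$. Let $\theta$ be a standard Gaussian vector in $\mathbb R^E$, and let $A_e$ denote column $e$ of $A[E,\cdot]$. Then

$$\Pr[\xi\in X]\le e^{1/18}\,\mathbb E_\xi e^{-\|\zeta\|^2/2}
=e^{1/18}\,\mathbb E_\theta\mathbb E_\xi e^{\mathrm i\langle\theta,\zeta\rangle}
\le e^{1/18}\,\mathbb E_\theta\prod_{i=1}^L\prod_{e\in B_i}\Big|\cos\frac{\langle\theta,A_e\rangle}{2\sigma}\Big|.$$

By Hölder's inequality, the last expectation is at most

$$\max_i\ \mathbb E_\theta\prod_{e\in B_i}\Big|\cos\frac{\langle\theta,A_e\rangle}{2\sigma}\Big|^L .$$

By Lemma 5, the Gaussian vector $(\langle\theta,A_e\rangle/\sigma)_{e\in B_i}$ has covariance at least the identity. It is therefore distributed as a standard Gaussian vector plus an independent shift. Condition on the shift. The coordinates are now independent, and each has density at most 1 modulo $2\pi$. Each factor thus has expectation at most

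$$\int_{-\pi}^{\pi}|\cos(x/2)|^L\,dx\le\int_{\mathbb R}e^{-Lx^2/8}\,dx=\sqrt{8\pi/L}.$$

Hence $\Pr[\xi\in X]\le(6/\sqrt L)^s$. The two estimates combine because

$$\min\{1/2,\ 6/\sqrt L\}\le(1/2)^{4/5}(6/\sqrt L)^{1/5}\le(2L)^{-1/10}.$$

Averaging over leaves and coins proves the first claim.

**Quantum case.** By Lemma 2, the entries of the query unitary are affine in $\xi$. A *record* specifies one Kraus operator for each intermediate operation, together with a final basis state. It determines the printed output. As in [3], its amplitude $\alpha(\xi)$ is a polynomial of degree at most $Q_0$. For every $\xi$, the values $|\alpha(\xi)|^2$ sum to 1 over all records.

Fix a record that prints enough values. Take its set $X$, and blocks from Lemma 5 with $D=\emptyset$. Since $Q_0\le Ls/10$, each Fourier character of $\alpha$ has at most $s/10$ variables in some block. Assign each character to one such block. This writes $\alpha=\sum_{i=1}^L\alpha_i$ with orthogonal summands.

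Fix the switches outside $B_i$. On the resulting subcube, $\alpha_i$ is a combination of at most $\sum_{j\le s/10}\binom sj\le2^{s/2}$ characters. By Cauchy–Schwarz and Parseval, $|\alpha_i|^2$ is at every point at most $2^{s/2}$ times its mean on the subcube. By (5), $X$ contains at most one of the $2^s$ points of the subcube. Therefore $\mathbb E[\mathbf 1_X|\alpha_i|^2]\le2^{-s/2}\,\mathbb E|\alpha_i|^2$, and

$$\mathbb E[\mathbf 1_X|\alpha|^2]\le L\sum_i\mathbb E[\mathbf 1_X|\alpha_i|^2]\le L\,2^{-s/2}\,\mathbb E|\alpha|^2 .$$

Summing over the records proves the second claim. ∎

### A.6 Proof of Theorem 1(b) and (c)

We use the stage argument of Borodin and Cook [6]. Consider a correct algorithm with $Q$ queries and $\kappa=O(W\log n)$ bits or qubits of memory. Run it on a uniform $\xi$. Divide the run into $Z=\max\{1,\lceil Q/Q_0\rceil\}$ stages of at most $Q_0$ queries each. Let $\beta(s)$ be the applicable bound from Lemma 6, and note that $L\le n^2$.

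**There are at least two stages.** Some $s=O(\log n)$ gives $\beta(s)\le1/2$ and $h(s)=O(\log^qn)\le m^q$. If $Z=1$, the whole algorithm would win with probability at least $2/3$, contradicting Lemma 6. Hence $Z\ge2$, and

$$Q>(Z-1)Q_0\ge ZQ_0/2.\tag{6}$$

**Each stage wins with probability at most $2^\kappa\beta(s)$.** In the randomized case, take a union bound over the memory states at the start of the stage. In the quantum case, the starting density matrix is at most the identity, which is the sum of the projectors onto the $2^\kappa$ basis states. The same bound follows by linearity, as in [1, 11].

**Counting stages.** Suppose $s$ satisfies

$$\beta(s)\le2^{-\kappa-1}n^{-q}.\tag{7}$$

If $Z\,h(s)\le m^q$, then every successful run has a winning stage, since it prints all $m^q$ crossing sets. This would give $2/3\le Z\,2^\kappa\beta(s)\le1/2$. So $Z>m^q/h(s)$. Together with (6) and $\Delta=\Theta(t/\lambda)$, we obtain

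$$Q=\Omega\Big(tn\Big(1+\frac{m^q}{h(s)}\Big)\Big)=\Omega(F_\lambda(s)).$$

**Choice of $s$.** For (c), either bound of Lemma 6 satisfies (7) with some $s=O(W\log n)$. This gives $Q=\Omega(F_\lambda(W\log n))$.

For (b), take $s=\lceil C'W\rceil$ with a large constant $C'$. Since $W\le(tn)^{1-\delta}$, we have $2L\ge K/s\ge n^{\delta/2}$ for large $n$. The randomized bound gives $\beta(s)\le n^{-\delta C'W/20}$, which satisfies (7) when $C'$ is large enough. This gives $Q=\Omega(F_\lambda(W))$. ∎
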